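# On-Policy Exploration for Competitive RL: Two-Step Revealing and a Quasi-Polynomial Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the limits of on-policy exploration in zero-sum partially observable Markov games (POMGs) with an adversarial opponent. Qiu et al. (2023) obtain $\sqrt T$ regret by posterior sampling when the current observation reveals the state. We consider the next case, where the current and next observations reveal the state *whatever the players do*. We prove that no algorithm has regret $\mathrm{poly}(n)\,T^{1-\rho}$ on games of size $n$, for any $\rho>0$. This holds even if a decoder recovers the state with 99% accuracy under every policy, all actions are public, and the opponent follows a known deterministic Nash policy. We further show that posterior sampling matches the lower bound up to a constant in the exponent. For a fixed revealing coefficient in $[1/2,1)$, reaching average regret $1/n$ takes $n^{\Theta(\log n)}$ episodes. For an inverse-polynomial coefficient, the lower bound becomes exponential. Self-play needs only polynomially many episodes in both cases.

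## 1 Introduction

Competitive reinforcement learning (RL) is usually studied in two settings. In self-play, the learner controls both players and can choose joint actions for the information they give. In the adversarial setting, she controls one player and must learn from the trajectories that the opponent allows. The difference matters under partial observation, where standard analyses identify the latent state by appending exploratory actions to a policy.

Qiu et al. (2023) show that such actions are unnecessary in weakly revealing and decodable POMGs. Their adversarial generalized eluder coefficient (GEC), computed from the policies actually played, is polynomial for both classes. Both classes reveal the state through the *current* observation, whereas the theory of self-play also covers states revealed over several steps. Against an adversary this extension has an evident obstacle: the informative action may belong to the opponent, who can withhold it. We ask whether that is the only obstacle:

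*If every policy reveals the state within two steps, can a learner reach the Nash value against an adversary in polynomially many episodes?*

The answer is no, and finding the correct rate involves two difficulties. A lower bound must hide the model from a learner who receives a revealing measurement at every step. An upper bound cannot simply truncate the history, because the resulting error would be amplified by the number of truncated histories.

**Contributions.** We give three results. **(1)** We construct POMGs that are two-step revealing under every policy but admit no polynomial regret bound. **(2)** We bound the GEC of every such class quasi-polynomially, which yields a regret bound for posterior sampling. **(3)** We determine the minimax sample complexity up to a constant in the exponent, uniformly over revealing coefficients $\alpha\in[1/2,1)$. At accuracy $1/n$, it is polynomial if and only if $1-\alpha\le n^{-\Omega(1)}$. For a fixed coefficient, the comparison is as follows.

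| State revealed by | Self-play | Adversarial |
|---|---|---|
| One observation | polynomial | polynomial (Liu et al., 2022; Qiu et al., 2023) |
| Two observations, under every policy | polynomial | $n^{\Theta(\log n)}$ (this paper) |
| Two observations, under some joint action | polynomial | exponential (Liu et al., 2022) |

**Related Works.** The closest lower bound is that of Liu et al. (2022) for adversarial learning in two-step weakly revealing POMGs. Their condition stacks all action sequences, so it holds as soon as one joint action is informative, even if the opponent never plays it. Our condition excludes this. Chen et al. (2023) prove a $T^{2/3}$ regret lower bound for multi-step revealing POMDPs, whose sample complexity remains polynomial. Luo et al. (2026) prove an exponential bound for off-policy evaluation, with revealing measured on average under the logging policy.

Among upper bounds, fully observable games admit polynomial regret even with hidden opponent actions (Tian et al., 2021; Liu et al., 2026). Arora (2026) bounds policy regret in multi-step revealing POMGs by an eluder dimension, which is evaluated for short-memory policies. Our opponent has long memory.

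We build on several known ideas. The hard instance contains a combination lock (Krishnamurthy et al., 2016). The lock is hidden by a classical analogue of Kitaev's clock construction (Kitaev et al., 2002), with geometric weights as in Harrow et al. (2009). The upper bound uses belief contraction (Golowich et al., 2022), the GEC (Zhong et al., 2022), and optimistic posterior sampling (Zhang, 2022; Agarwal and Zhang, 2022).

**Notations.** We write $[A]=\{1,\dots,A\}$, $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. The squared Hellinger distance is $D^2_{\rm He}(P,Q)=1-\sum\sqrt{PQ}$. It satisfies $\|P-Q\|_1^2\le 8D^2_{\rm He}(P,Q)$.

## 2 Problem Setup

**Partially Observable Markov Game.** We use the model of Qiu et al. (2023), with $S$ states, $O$ observations, $A$ learner actions, $B$ opponent actions and horizon $H$. At step $h$, both players see $o_h\sim\mathbb O_h(\cdot|s_h)$ and simultaneously choose $a_h$ and $b_h$. The learner earns a known reward $r_h(o_h,a_h,b_h)\in[0,1]$, and $s_{h+1}\sim\mathbb P_h(\cdot|s_h,a_h,b_h)$.

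Policies may depend on $o_h$ and the public history $\tau_{h-1}=(o_g,a_g,b_g)_{g<h}$. For a model $f$ and a policy pair $\sigma=(\pi,\nu)$, let $\mathbf P^\sigma_{f,h}$ be the law of $\tau_h$, and let $\mathbf P_f^\sigma=\mathbf P^\sigma_{f,H}$. This law is the product of the action probabilities and a policy-free likelihood $\mathbf P_f(\tau_H)$. The expected total reward is $V_f^\sigma$, and the Nash value is $V_f^*=\max_\pi\min_\nu V_f^{\pi,\nu}$.

**Adversarial Learning.** The learner knows a finite class $\mathcal F$ containing the true model $f^*$, with $|\mathcal F|\ge2$. In episode $t$ she picks $\pi^t$, the opponent picks any $\nu^t$, and she observes a trajectory $\tau^t$ of $\sigma^t=(\pi^t,\nu^t)$. Her regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(V^*_{f^*}-V_{f^*}^{\sigma^t}\big).$$
The adversarial GEC of Qiu et al., at tolerance $\epsilon$, is the least $d$ such that
$$\sum_{t=1}^T\big(V_{f^t}^{\sigma^t}-V_{f^*}^{\sigma^t}\big)\le\Big[d\sum_{h,t}\sum_{\iota<t}D^2_{\rm He}\big(\mathbf P^{\sigma^\iota}_{f^t,h},\mathbf P^{\sigma^\iota}_{f^*,h}\big)\Big]^{1/2}+2H\sqrt{dHT}+\epsilon HT\tag{1}$$
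for all sequences $f^t\in\mathcal F$ and $\nu^t$, where $\pi^t$ is a maximin policy of $f^t$.

**Uniform Revealing.** An *$m$-step rule* $\delta$ chooses each joint action from step $h$ onward as a deterministic function of the observations since step $h$. Let $M_h^\delta\in\mathbb R^{O^m\times S}$ have as its column $s$ the law of $o_{h:h+m-1}$ under $\delta$, given $s_h=s$.

**Definition 1.** A POMG is *$(m,\alpha)$-uniformly revealing* if $\|M_h^\delta v\|_1\ge\alpha\|v\|_1$ for all $v\in\mathbb R^S$, all $h\le H-m+1$ and all $m$-step rules $\delta$.

For $m=1$, this is an $\ell_1$ observability condition in the style of Even-Dar et al. (2007). It agrees with weak revealing up to polynomial factors in $\alpha$.

## 3 Hard Instance for the Adversarial Setting

Fix $L\ge1$, $A\ge2$ and $\alpha\in(0,1)$. Set
$$H=L+1,\qquad c=\sqrt\alpha,\qquad \lambda=\frac{1-c}{1+c},\qquad w_i=\frac{\lambda^i}{\sum_{k=0}^L\lambda^k}\quad(0\le i\le L).$$
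The class $\mathcal F$ has one game $f_\theta$ for each password $\theta\in[A]^L$.

**States and Actions.** A state is $(i,z,j,y)\in\{0,\dots,L\}\times\{\pm1\}^3$. We call $i$ the clock, $z$ the bit, $j$ the pad and $y$ the signal. Initially $i\sim w$, $z=y=1$, and $j$ is an independent uniform sign. The learner chooses $a\in[A]$. The opponent either plays $\mathsf{pass}$ or makes a report $(p,u)\in\{0,1\}\times([A]\cup\{*\})$.

**Emissions.** The observation is $(y,e)$. For $h\le L$, the tag $e$ is

- $\bot$, with probability $1-c$;
- $(i,j)$, with probability $c(1+c)/2$;
- $(i+1,1)$ or $(i+1,-1)$, with probability $c(1-c)/4$ each.

At step $H$, the tag is $z$ if $i=L$, and $j$ otherwise.

**Transitions.** Define the signs $\chi_{\mathsf{pass}}(i,j)=j$ and
$$\chi_{(p,u)}(i,j)=\begin{cases}1,& i\equiv p\pmod 2,\\ -1,& i\not\equiv p\pmod 2,\ i<L,\ u\in\{\theta_{i+1},*\},\\ j,&\text{otherwise.}\end{cases}$$
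After actions $(a,b)$ at step $h\le L$, the new signal is $\chi_b(i,j)z$ and the new pad is a fresh uniform sign. A report resets $(i,z)$ to $(0,1)$. A pass keeps $(i,z)$, except that $z$ is redrawn uniformly if $h\le i$ and $a\ne\theta_h$.

**Rewards.** At a step $h\le L$, the reward is $1$ if the opponent reports while $e_h=\bot$, and $0$ otherwise. The last reward is $(1+e_H)/2$.

**The Opponent.** The policy $\nu^\circ$ passes at every step except the first $h\le L$ with $e_h\ne\bot$. If that tag is $(k,j')$, it reports $(k\bmod2,\,a_k)$ when $1\le k<h$, and $(k\bmod 2,\,*)$ otherwise. This policy is deterministic and does not depend on $\theta$.

### 3.1 Regret Analysis for the Hard Instance

The games have $S=8(L+1)$, $O=4L+14$, $B=2A+3$ and $\log|\mathcal F|=L\log A$. Since $1-\lambda\ge c$ and $\lambda\ge(1-c)^2$,
$$\Delta:=\tfrac12w_L(1-c)^L\ \ge\ \tfrac c2(1-c)^{3L}.\tag{2}$$

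**Theorem 2.** *Every $f_\theta$ is $(2,\alpha)$-uniformly revealing and has $\nu^\circ$ as a Nash policy for the opponent. For every algorithm and every $T$, there is a $\theta$ such that, in $f_\theta$ against $\nu^\circ$,*
$$\mathbb E[\mathrm{Reg}(T)]\ \ge\ \frac\Delta4\min\{T,A^L\}.$$

**Corollary 3.** *The following hold for $(2,\alpha)$-uniformly revealing classes.*

*(a) Fix $\alpha\in(0,1)$ and $\rho>0$. No algorithm has expected regret at most $\mathrm{poly}(S,O,A,B,H,\log|\mathcal F|)\,T^{1-\rho}$ on all such classes.*

*(b) For $A=2$, $B=7$ and $\alpha=H^{-2}$, the minimax regret on the hard class is at least $\min\{T,2^{H-1}\}/(161H)$.*

*(c) For $T=A^L-1$ and $\epsilon\le\Delta/(2H)$, the adversarial GEC of the hard class is at least $\Delta^2T/(16H^3)$.*

*(d) In self-play, $O\big(\frac{A}{c\Delta}\log(AL)\big)$ episodes identify $\theta$ with probability $0.99$. In case (b), this is $O(H^2\log H)$.*

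## 4 Posterior Sampling for Uniformly Revealing POMGs

We use the adversarial algorithm of Qiu et al. (2023) with a uniform prior. We keep only the full-trajectory term of their likelihood, so each round uses one episode.

**Algorithm 1.** Given $\gamma>0$, for $t=1,\dots,T$:

1. Draw $f^t\sim p^t$, where $p^t(f)\propto\exp\big[\gamma V_f^*+\frac12\sum_{\iota<t}\log\mathbf P_f(\tau^\iota)\big]$.
2. Play a maximin policy $\pi^t$ of $f^t$ and record $\tau^t$.

### 4.1 Regret Analysis for Posterior Sampling

Suppose every model in $\mathcal F$ is $(m,\alpha)$-uniformly revealing, with $\alpha\in(0,1)$. For $\varepsilon\in(0,1]$, set
$$\eta=\frac{\varepsilon}{4H^2},\qquad K=\Big\lceil\frac{4\log(3S^{3/2}/\eta)}{\log(1/(1-\alpha^2))}\Big\rceil,\qquad \ell=mK,\qquad J=\lceil\log_2(O^\ell/\eta)\rceil,$$
$$N=HJ(OAB)^\ell,\qquad d=64H^4N\log(1+T).$$

**Proposition 4.** *For all sequences of models $f^t\in\mathcal F$ and policy pairs $\sigma^t$,*
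$$\sum_{t=1}^T\big|V_{f^t}^{\sigma^t}-V_{f^*}^{\sigma^t}\big|\le\Big[d\sum_{t=1}^T\sum_{\iota<t}D^2_{\rm He}\big(\mathbf P^{\sigma^\iota}_{f^t},\mathbf P^{\sigma^\iota}_{f^*}\big)\Big]^{1/2}+\sqrt{dT}+\varepsilon T.$$
*In particular, the adversarial GEC at tolerance $\varepsilon/H$ is at most $d$.*

**Theorem 5.** *With $\gamma=2\sqrt{T\log|\mathcal F|/d}$, Algorithm 1 satisfies, against every opponent,*
$$\mathbb E[\mathrm{Reg}(T)]\le3\sqrt{dT\log|\mathcal F|}+\varepsilon T.$$

To compare the two bounds, consider all $(2,\alpha)$-uniformly revealing classes with $S,O,A,B,H,\log|\mathcal F|\le n$. Let $T^*(n,\alpha,\varepsilon)$ be the least $T\ge1$ for which each such class has an algorithm with $\mathbb E[\mathrm{Reg}(T)]\le\varepsilon T$ for every true model and opponent.

**Theorem 6.** *For $n\ge150$, $\alpha\in[1/2,1)$ and $e^{-\sqrt n}\le\varepsilon\le1/n$,*
$$\log T^*(n,\alpha,\varepsilon)=\Theta\Big(\log\frac1\varepsilon\cdot\Big(1+\frac{\log n}{\log(1/(1-\alpha))}\Big)\Big),$$
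*with absolute constants. Algorithm 1 attains the upper bound.*

## 5 Theoretical Analysis

**Discussion of the Revealing Condition.** The lower bound does not depend on the choice of norm. Lemma 7 gives $\sigma_S(M_h^\delta)\ge\alpha/\sqrt7$ for the least singular value. It also gives a decoder, unknown to the learner, that recovers $s_h$ with probability at least $\alpha$ under every rule.

Self-play is polynomial on the whole class when $m$ is constant. Treating the players as one agent gives a multi-step observable POMDP. Reward-free learning then estimates the trajectory laws of all policies from polynomially many episodes (Liu et al., 2023), and one solves the estimated game. Our proofs do not use this fact.

We do not determine the exact dependence on $\alpha$ as $\alpha\to0$. Up to logarithms, the exponents of our lower and upper bounds scale as $\alpha^{-1/2}$ and $\alpha^{-2}$.

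**Proof Sketch of Theorem 2.** Given clock $i$, the mean of $z$ records whether the first $i$ password symbols were correct. The belief therefore stores every stage of the password check. A tag selects one stage, the opponent supplies its input, and the mean of the next signal is the discrepancy at that stage. For any inputs, these discrepancies determine the belief through a well-conditioned triangular system. For the inputs supplied by $\nu^\circ$, they all vanish. The learner is left to guess the whole password.

**Proof Sketch of Theorem 5.** Each model is within $O(H\eta)$ of one with memory $\ell$. Treating this error as misspecification would multiply it by $\sqrt N$ (cf. Du et al., 2020), giving a vacuous bound. Instead we group histories by their last $\ell$ steps and by the scale of the conditional likelihood of those steps. The truncation error has a uniform bound within each group, and we subtract that bound before forming features. The resulting bilinear form is bounded by the observable error with no additive term, so nothing is amplified.

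# Appendix

## A Proofs for the Hard Instance

Call an episode *quiet* if $e_1=\dots=e_L=\bot$. Under any policies, this event has probability $\kappa=(1-c)^L$ and is independent of the initial clock. An episode *hits* $\theta$ if it is quiet and $a_{1:L}=\theta$.

### A.1 Lemmas

**Lemma 7.** *For each $\theta$ and $h\le L$, a function of $(o_h,b_h,o_{h+1})$ equals $s_h$ with probability at least $\alpha$, from every state and under every rule $\delta$. Moreover, $\|M_h^\delta v\|_1\ge\alpha\|v\|_1$ and $\|M_h^\delta v\|_2\ge\alpha\|v\|_2/\sqrt7$ for all $v$.*

*Proof.* If $e_h=(k,j')$ with $k\le L$, output
$$\hat s=\big(k,\ \chi_{b_h}(k,j')\,y_{h+1},\ j',\ y_h\big).$$
Otherwise abstain. The output is correct exactly when the tag is $(i,j)$, which has probability $c(1+c)/2\ge\alpha$.

Let $R_{\hat ss}$ be the probability of output $\hat s$ from state $s$. Then $R=\frac{c(1+c)}2I+R'$, where $R'\ge0$ has column sums at most $c(1-c)/2$. Each row of $R$ is a sum of rows of $M_h^\delta$, and different rows use disjoint sets. Hence
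$$\|M_h^\delta v\|_1\ge\|Rv\|_1\ge c^2\|v\|_1.$$

The output $\hat s$ determines $o_h$, hence $b_h$, and hence $y_{h+1}$. Any other state producing $\hat s$ has clock $k-1$ and signal $y_h$, and its pad determines its bit. So the row sums of $R'$ are also at most $2\cdot c(1-c)/4$. It follows that $\|R'\|_2\le c(1-c)/2$ and $\|Rv\|_2\ge c^2\|v\|_2$.

Given $o_h$, the next clock is $0$ if $b_h$ is a report, and lies in $\{k-1,k\}$ otherwise. Thus $e_{h+1}$ takes at most seven values. By Cauchy–Schwarz, $\|Rv\|_2\le\sqrt7\|M_h^\delta v\|_2$. ∎

**Lemma 8.** *For every $\pi$, the law of $(\tau_L,y_H)$ under $(\pi,\nu^\circ)$ is the same in all games $f_\theta$. Given $(\tau_L,y_H)$, the mean of $e_H$ is $w_L$ if the episode hits $\theta$, and $0$ otherwise.*

*Proof.* The learner's action probabilities factor out of the trajectory law, so we may fix $a_{1:L}$.

Take $h\le H$, and condition on $e_1=\dots=e_{h-1}=\bot$ and on $y_{1:h}$. The opponent has passed so far. The tag $\bot$ has the same probability in every state. Each signal $y_{g+1}=j_gz_g$ is masked by a fresh pad that affects nothing else on this event. Hence, conditionally, $i\sim w$, the pad $j_h$ is uniform and independent of $(i,z_h)$, and
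$$\bar z_i:=\mathbb E[z_h\mid i]=\mathbf 1\{a_g=\theta_g\text{ for all }g\le i\wedge(h-1)\}.\tag{3}$$
For $h\le L$, the conditional law of $e_h$ is therefore independent of $\theta$. We check the same for $y_{h+1}$ given $e_h$.

- If $e_h=\bot$, then $y_{h+1}=j_hz_h$ is uniform.
- If $e_h=(0,j')$, then $i=0$ and $y_{h+1}=1$.
- If $e_h=(L+1,j')$, then $i=L$ and $j'$ is independent of $j_h$. So $y_{h+1}=j_hz_h$ is uniform.

In the remaining case, $e_h=(k,j')$ with $1\le k\le L$. Let $u$ be the reported symbol. Summing over the possible clocks $k$ and $k-1$ gives
$$\mathbb E\big[y_{h+1}\mathbf 1\{e_h=(k,j')\}\big]=\frac{c(1+c)}4w_k\bar z_k-\frac{c(1-c)}4w_{k-1}\mathbf 1\{u\in\{\theta_k,*\}\}\,\bar z_{k-1}.\tag{4}$$
The two weights agree, because $w_k=\lambda w_{k-1}$. If $k<h$, then $u=a_k$ and $\bar z_k=\mathbf 1\{a_k=\theta_k\}\bar z_{k-1}$. If $k\ge h$, then $u=*$ and $\bar z_k=\bar z_{k-1}$. In both cases (4) vanishes, so $y_{h+1}$ is uniform.

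After the report, $(i,z)=(0,1)$ and the opponent always passes. The remaining dynamics do not involve $\theta$, and $e_H$ is a fresh pad. In a quiet episode, (3) at $h=H$ shows that $e_H$ has mean $w_L\mathbf 1\{a_{1:L}=\theta\}$. ∎

**Lemma 9.** *We have $V^*_{f_\theta}=\frac12+\Delta$, with Nash policies $\nu^\circ$ and "play $\theta$". For every $\pi$,*
$$V_{f_\theta}^{\pi,\nu^\circ}=\tfrac12+\tfrac12w_L\Pr(\text{the episode hits }\theta).\tag{5}$$

*Proof.* The policy $\nu^\circ$ never reports on $\bot$, so Lemma 8 gives (5). Its right side is at most $\frac12+\frac12w_L\kappa=\frac12+\Delta$.

Now let the learner play $\theta$ against any opponent. Then $z=1$ throughout, and the last reward has mean $\frac12+\frac12\Pr(i_H=L)$. With probability $w_L\kappa$, the initial clock is $L$ and the episode is quiet. On that event, either the opponent always passes and $i_H=L$, or he reports on $\bot$ and pays $1$. The value is thus at least $\frac12+\Delta$. ∎

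### A.2 Proof of Theorem 2

Lemmas 7 and 9 give the structural claims. For the regret bound, consider the null environment that has the common law of Lemma 8 and always draws $e_H$ uniformly. It agrees with $f_\theta$ up to the last tag of the first episode that hits $\theta$. So the time of the first hit has the same law in both.

In the null environment, the probabilities that episode $t$ hits the different passwords sum to $\kappa$. Hence, for uniformly random $\theta$, the first hit in $f_\theta$ occurs in episode $t$ with probability at most $\kappa/A^L$. Given any past, a hit has probability at most $\kappa$. Therefore
$$\Pr(\text{episode }t\text{ hits }\theta)\le\frac{\kappa}{A^L}+\kappa\cdot\frac{(t-1)\kappa}{A^L}\le\frac{\kappa t}{A^L}.$$
By (5), the expected regret of episode $t$ is at least $\Delta(1-t/A^L)_+$. Summing over $t$ gives at least
$$\frac\Delta2\big(T\wedge(A^L-1)\big)\ge\frac\Delta4\big(T\wedge A^L\big).$$
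Some $\theta$ has regret at least this average. ∎

### A.3 Proof of Corollary 3

(a) Fix $A$ with $A^\rho(1-c)^3\ge2$, and take $T=A^L$. By (2), the regret is at least $\frac c8\,2^L\,T^{1-\rho}$. All size parameters are $O(L)$, so the claim follows as $L\to\infty$.

(b) Here $c=1/(L+1)$, so $(1-c)^L\ge1/e$. Use (2) and $8e^3<161$.

(c) Let $f^1,\dots,f^T$ list the games other than $f^*$. Let $\pi^t$ play the password of $f^t$, and let $\nu^t=\nu^\circ$. By Lemma 8, every Hellinger term in (1) is zero. By (5), the left side is $\Delta T$. Thus $\Delta T/2\le2H\sqrt{dHT}$.

(d) When $e_1=(k,j')$ with $k\in[L]$, report $(k\bmod2,u)$ with $u$ uniform in $[A]$. Each pair $(k,u)$ occurs with probability $c(1+c)w_k/A\ge c\Delta/A$. At step $1$ every $\bar z_i$ equals $1$, so (4) gives $\mathbb E[y_2\mid k,u]=\frac12\mathbf 1\{u\ne\theta_k\}$. Chernoff bounds and a union bound over the $AL$ pairs finish the proof. ∎

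## B Computation of the GEC

At step $h$, split $\tau_{h-1}=(\tau',x)$, where the *window* $x$ consists of the last $\ell\wedge(h-1)$ steps. Windows at different steps are regarded as distinct. Let $\sigma(x|\tau')$ be the product of the action probabilities along $x$.

Let $Q_f(x,o|s)$ be the probability of the observations in $x$ followed by $o_h=o$, when the window starts in state $s$ and its actions are forced. Let $Q_f(x,o|\tau')$ be its average over the posterior of $s$ under $f$, with any posterior if $\tau'$ is impossible under $f$. Omitting $o$ means summing over it.

For $h>\ell+1$, define
$$\hat P_f(o|x)=\frac{\sum_sQ_f(x,o|s)}{\sum_sQ_f(x|s)},\qquad G_f(x)=\sum_s\big\|Q_f(x,\cdot|s)-Q_f(x|s)\hat P_f(\cdot|x)\big\|_1.$$
For $h\le\ell+1$, let $\hat P_f(\cdot|x)$ be the exact conditional law of $o_h$, and let $G_f(x)=0$. Conditional laws with zero denominator are chosen arbitrarily. In both cases, for every $\tau'$,
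$$\big\|Q_f(x,\cdot|\tau')-Q_f(x|\tau')\hat P_f(\cdot|x)\big\|_1\le G_f(x).\tag{6}$$

### B.1 Lemmas

The first lemma is a multi-step form of the belief contraction of Golowich et al. (2022). We prove it directly because Theorem 6 needs a contraction factor that vanishes as $\alpha\to1$.

**Lemma 10.** *For all $f\in\mathcal F$, $h$, $\sigma$ and $\tau'$, we have $\sum_x\sigma(x|\tau')G_f(x)\le\eta$.*

*Proof.* For $\zeta=(\zeta_s)_s\in(\mathbb R^2)^S$, define
$$\Gamma(\zeta)=\inf_{U\in SL_2(\mathbb R)}\sum_s\|U\zeta_s\|_2.$$
By the triangle inequality, applying a Markov kernel to the index $s$ cannot increase $\Gamma$. For $M=M_g^\delta$, with rows indexed by $\xi$, we claim
$$\sum_\xi\Gamma\big((M_{\xi s}\zeta_s)_s\big)\le(1-\alpha^2)^{1/4}\,\Gamma(\zeta).\tag{7}$$

Write $\zeta_s=c_sn_s$, with $c_s\ge0$ and $n_s=(\cos\varphi_s,\sin\varphi_s)^\top$. Put
$$C=\sum_sc_s,\qquad C_\xi=\sum_sM_{\xi s}c_s,\qquad Z_\xi=\Big|\sum_sM_{\xi s}c_se^{2\mathrm i\varphi_s}\Big|.$$
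The matrix $\Sigma_\xi=\sum_sM_{\xi s}c_sn_sn_s^\top$ has eigenvalues $(C_\xi\pm Z_\xi)/2$. Rescaling along its eigenvectors gives $\inf_U\mathrm{tr}(U\Sigma_\xi U^\top)\le(C_\xi^2-Z_\xi^2)^{1/2}$. By Cauchy–Schwarz, the term $\xi$ in (7) is at most
$$C_\xi^{1/2}(C_\xi+Z_\xi)^{1/4}(C_\xi-Z_\xi)^{1/4}.$$

Definition 1 extends to complex $v$: apply it to $\mathrm{Re}(e^{\mathrm i\phi}v)$ and average over $\phi$. Hence $\sum_\xi Z_\xi\ge\alpha C$, while $\sum_\xi C_\xi=C$. Hölder's inequality now bounds the left side of (7) by $(1-\alpha^2)^{1/4}C$. That side is unchanged when $\zeta$ is replaced by $U\zeta$. Taking the infimum over $U$ proves (7).

We may assume $h>\ell+1$. We may also assume that $\sigma(\cdot|\tau')$ is deterministic, since it is a mixture of deterministic policies. Split the window into $K$ blocks of $m$ steps. Given the earlier blocks, the policy follows an $m$-step rule. Observing $\xi$ in the block multiplies an unnormalized belief coordinatewise by $M_{\xi s}$, and then applies a Markov kernel.

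Fix $s$. Let $\beta_x\le\beta'_x$ be the unnormalized beliefs after $x$, started from the unit vector at $s$ and from the all-ones vector. Taking $U=\mathrm{diag}(\sqrt S,1/\sqrt S)$ shows that the initial pair has $\Gamma\le2\sqrt S$. Iterating (7),
$$\sum_x\sigma(x|\tau')\,\Gamma(\beta_x,\beta_x')\le2\sqrt S\,(1-\alpha^2)^{K/4}.$$

Drop the index $x$ and write $|\cdot|$ for total mass. The term $s$ of $G_f(x)$ is zero if $\beta'=0$. Otherwise it is at most $R=\|\beta-(|\beta|/|\beta'|)\beta'\|_1$. We have $R\le2|\beta'|$. Since $U$ preserves determinants, we also have
$$|\beta'|R\le\sum_{s_1,s_2}\big|\beta(s_1)\beta'(s_2)-\beta(s_2)\beta'(s_1)\big|\le\Gamma(\beta,\beta')^2.$$
Thus $R\le\sqrt2\,\Gamma(\beta,\beta')$. Summing over $x$ and $s$ gives the bound $3S^{3/2}(1-\alpha^2)^{K/4}\le\eta$. ∎

**Lemma 11.** *There are vectors $X(\sigma)\in\mathbb R_+^N$ with $\|X(\sigma)\|_1\le1$ and $W(f)\in[0,2]^N$ such that, for all $\sigma$ and $f\in\mathcal F$,*
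$$\tfrac14\langle X(\sigma),W(f)\rangle\ \le\ \|\mathbf P_f^\sigma-\mathbf P_{f^*}^\sigma\|_1\ \le\ H\langle X(\sigma),W(f)\rangle+8H\eta.$$

*Proof.* Expectations are under $\mathbf P^\sigma_{f^*}$. For a history $(\tau',x)$ of positive probability, put $q=Q_{f^*}(x|\tau')$. Its *level* is the integer $j\ge1$ with $2^{-j}<q\le2^{1-j}$. For every $\phi\ge0$,
$$\mathbb E\big[\phi(\tau',x)/q\big]\le\mathbb E\sum_x\sigma(x|\tau')\phi(\tau',x).\tag{8}$$
Let $E(x)=\|\hat P_f(\cdot|x)-\hat P_{f^*}(\cdot|x)\|_1$ and $G=G_f+G_{f^*}$. For $j\le J$, define
$$X_{h,x,j}=\tfrac1H\Pr(\text{step $h$ has window $x$ and level $j$}),\qquad W_{h,x,j}=\big(E(x)-2^jG(x)\big)_+.$$
Pad both vectors with zeros to dimension $N$.

*Left inequality.* Put $\Xi=\|Q_f(x,\cdot|\tau')-Q_{f^*}(x,\cdot|\tau')\|_1$. Then $|Q_f(x|\tau')-q|\le\Xi$. Applying (6) to both models gives $qE(x)\le2\Xi+G(x)$. Since $2^j>1/q$, we obtain $W_{h,x,j}\le2\Xi/q$. By (8), for each $h$,
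$$\mathbb E\big[W_{h,x,j}\mathbf 1\{j\le J\}\big]\le2\,\mathbb E\big\|\mathbf P_f^\sigma(\cdot|\tau')-\mathbf P_{f^*}^\sigma(\cdot|\tau')\big\|_1\le4\|\mathbf P_f^\sigma-\mathbf P^\sigma_{f^*}\|_1.$$
The last step bounds the mean distance between conditionals by the distance between joint laws plus the distance between marginals. Averaging over $h$ proves the left inequality.

*Right inequality.* Let $\hat{\mathbf P}_f^\sigma$ be the trajectory law generated by $\sigma$ and the kernels $\hat P_f$. The $\ell_1$ distance between two trajectory laws is at most the sum of the one-step distances, averaged under either law. So (6) and Lemma 10 give
$$\|\mathbf P_f^\sigma-\hat{\mathbf P}_f^\sigma\|_1\le H\eta,\qquad\|\hat{\mathbf P}_f^\sigma-\mathbf P_{f^*}^\sigma\|_1\le H\eta+\sum_h\mathbb E[E(x)].$$
Pointwise,
$$E(x)\le W_{h,x,j}\mathbf 1\{j\le J\}+2G(x)/q+2\cdot\mathbf 1\{q\le2^{-J}\}.$$
The second term has mean at most $4\eta$, by (8) and Lemma 10. The third has mean at most $2\cdot2^{-J}O^\ell\le2\eta$, since $\sum_x\sigma(x|\tau')\le O^\ell$. Summing over $h$ completes the proof. ∎

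### B.2 Proof of Proposition 4

Write $X_t=X(\sigma^t)$ and $W_t=W(f^t)$. Define
$$\mathcal E_t(f)=\sum_{\iota<t}D^2_{\rm He}\big(\mathbf P_f^{\sigma^\iota},\mathbf P_{f^*}^{\sigma^\iota}\big),\qquad\Phi_t=\frac1NI+\sum_{\iota<t}X_\iota X_\iota^\top.$$
The left inequality of Lemma 11 gives $\|W_t\|_{\Phi_t}^2\le4+128\,\mathcal E_t(f^t)$. Since also $\langle X_t,W_t\rangle\le2$,
$$\langle X_t,W_t\rangle\le\sqrt{4+128\,\mathcal E_t(f^t)}\,\big(1\wedge\|X_t\|_{\Phi_t^{-1}}\big).$$
We have $\mathrm{tr}\,\Phi_{T+1}\le1+T$, so $\det\Phi_{T+1}/\det\Phi_1\le(1+T)^N$. By Cauchy–Schwarz and Lemma 12,
$$\sum_t\langle X_t,W_t\rangle\le\Big[2N\log(1+T)\Big(4T+128\sum_t\mathcal E_t(f^t)\Big)\Big]^{1/2}.$$
Total rewards lie in $[0,H]$, so the right inequality of Lemma 11 gives
$$\big|V_{f^t}^{\sigma^t}-V_{f^*}^{\sigma^t}\big|\le\tfrac{H^2}2\langle X_t,W_t\rangle+4H^2\eta.$$
Summing over $t$ and substituting $d$ and $\eta$ proves the proposition. ∎

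## C Proofs for Algorithm 1

### C.1 Proof of Theorem 5

We follow the argument of Zhang (2022) and Qiu et al. (2023). Let
$$Y_t(f)=\frac12\sum_{\iota<t}\log\frac{\mathbf P_f(\tau^\iota)}{\mathbf P_{f^*}(\tau^\iota)}.$$
Given the past and $\sigma^\iota$, the square root of the likelihood ratio of episode $\iota$ has mean $1-D^2_{\rm He}\le e^{-D^2_{\rm He}}$. Hence $\mathbb E\exp(Y_t(f)+\mathcal E_t(f))\le1$ for each fixed $f$. With $p^0$ uniform, Lemma 13 and Jensen's inequality give
$$\mathbb E\big[Y_t(f^t)+\mathcal E_t(f^t)\big]\le\mathbb E\,\mathrm{KL}(p^t\|p^0).$$
By Lemma 13 again, $p^t$ maximizes
$$\mathbb E_{f\sim p}\big[\gamma(V_f^*-V_{f^*}^*)+Y_t(f)\big]-\mathrm{KL}(p\|p^0).$$
The point mass at $f^*$ gives the value $-\log|\mathcal F|$. Combining the two facts,
$$\mathbb E\big[\gamma(V^*_{f^*}-V^*_{f^t})+\mathcal E_t(f^t)\big]\le\log|\mathcal F|.$$
Since $\pi^t$ is maximin for $f^t$, we have $V^*_{f^t}\le V_{f^t}^{\sigma^t}$. Proposition 4 and the inequality $\sqrt{dx}\le x/\gamma+\gamma d/4$ now give
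$$\mathbb E[\mathrm{Reg}(T)]\le\frac{T\log|\mathcal F|}\gamma+\frac{\gamma d}4+\sqrt{dT}+\varepsilon T\le3\sqrt{dT\log|\mathcal F|}+\varepsilon T.\qquad∎$$

### C.2 Proof of Theorem 6

Put $u=\log(1/\varepsilon)\in[\log n,\sqrt n]$ and $\Lambda=\log(1/(1-\alpha))\ge\log2$.

**Upper Bound.** For $\alpha\ge1/2$ we have $(1+\alpha)^3(1-\alpha)^2\le1$, so $\log(1/(1-\alpha^2))\ge\Lambda/3$. Apply Theorem 5 with accuracy $\varepsilon/2$. Then $\ell=O(1+u/\Lambda)$ and $\log N=O(u+u\log n/\Lambda)$, uniformly over the classes. Since $\log(1+T)\le\sqrt T$, the regret is at most $\varepsilon T$ for every $T\ge(2304H^4Nn/\varepsilon^2)^2$.

**Lower Bound.** First take two fully observed games in which the learner's first action decides a reward of $0$ or $1$, with opposite good actions. In one of them the expected regret is at least $1/2$. Hence $T^*\ge1/(2\varepsilon)$, and
$$\log T^*\ge u/2.\tag{9}$$

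Next let $L=\lfloor u/(12\Lambda)\rfloor\le\sqrt n/8$ and $A=\lfloor(n-3)/2\rfloor\ge\sqrt n$. If $L\ge1$, all size parameters of the hard class are at most $n$. Since $1-c\ge(1-\alpha)/2\ge e^{-2\Lambda}$, inequality (2) gives
$$\frac\Delta4\ge\frac{e^{-6L\Lambda}}{8\sqrt2}\ge\frac{\sqrt\varepsilon}{12}>\varepsilon.$$
Theorem 2 then gives $T^*\ge A^L$, which also holds trivially for $L=0$. Therefore
$$\log T^*\ge\frac L2\log n\ge\frac{u\log n}{24\Lambda}-\frac u2.$$
Adding twice (9) yields $3\log T^*\ge u/2+u\log n/(24\Lambda)$. ∎

## D Other Supporting Lemmas

**Lemma 12** (Abbasi-Yadkori et al., 2011, Lemma 11). *If $\Phi_1$ is positive definite and $\Phi_{t+1}=\Phi_t+X_tX_t^\top$, then*
$$\sum_{t=1}^T\big(1\wedge\|X_t\|^2_{\Phi_t^{-1}}\big)\le2\log\frac{\det\Phi_{T+1}}{\det\Phi_1}.$$

**Lemma 13** (Gibbs variational principle). *Let $p^0$ have full support on a finite set, and let $Y$ take values in $[-\infty,\infty)$, not all $-\infty$. Then*
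$$\max_p\big\{\mathbb E_pY-\mathrm{KL}(p\|p^0)\big\}=\log\mathbb E_{p^0}e^Y,$$
*and the maximum is attained at $p\propto p^0e^Y$.*
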